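\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fPC}{\mathsf{PC}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of Consistency for the\\ Junction Tree based PC-Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Undirected graphical model selection (UGMS) asks for the conditional independence graph of a random vector, given independent samples. Vats and Nowak (2014) cut the graph along a small separator and run the PC-Algorithm on each piece. Their main theorem says that, after an initial screening, each piece needs a number of samples that depends on its own size and its own weakest edge. We give a short proof with three features. First, it is self-contained: the concentration inequality imported by the original proof is replaced by two Gaussian integrals. Second, it gives the same sample complexity with explicit constants, and it needs no upper bound on correlations or variances. Third, it makes explicit two premises of the original argument, namely that the search for separators reaches one and that the signal-to-noise ratio diverges in every piece. Examples show that the theorem, read literally without either premise, is false.
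\end{abstract}

\section{Introduction}

An undirected graphical model describes a random vector $X=(X_1,\ldots,X_p)$ by a graph $G^*$ on $V=\{1,\ldots,p\}$ in which separation implies conditional independence. Recovering $G^*$ from $n$ independent copies $\Xf^n$ of $X$ is known as undirected graphical model selection (UGMS). The usual sufficient conditions on $n$ multiply $\log p$ by the inverse squared strength of the weakest edge. \citet{VN} proposed a junction tree framework that splits UGMS into subproblems. Their main theorem, in Section~7.2 of their paper, pairs the weakest edge of each subproblem with the size of that subproblem.

\begin{quotation}
\noindent\textbf{Our goal:} \textit{Derive the sample complexity of the junction tree based PC-Algorithm directly from the Gaussian density.}
\end{quotation}

\subsection{Overview of the Proof}

The PC-Algorithm only asks whether an empirical conditional correlation lies below a threshold. It is therefore unnecessary to show that this statistic is close to its true value $\rho$. The statistic is the cosine of the angle between two Gaussian vectors $x$ and $y$, whose joint density is proportional to
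\[
\exp\left(-\tfrac12\left(\|x\|^2+\|y\|^2\right)+\rho\langle x,y\rangle\right).
\]
When the cosine is small, the cross term can be absorbed into the first term, and the integral that remains is spherical. When $\rho=0$, the density is spherical to begin with. This bounds both errors of one test. A union bound over four nonrandom lists of tests then controls the whole algorithm.

\subsection{Advantages and Scope of the Proof}

\noindent\textbf{No Imported Concentration Bound:} The entire proof is in Appendices~\ref{app:test} and~\ref{app:main}. It uses neither the density of the sample correlation, nor concentration of sample covariances, nor a perturbation bound for their ratio.

\medskip
\noindent\textbf{Explicit Constants:} The error bound holds for finite $n$. Assumption (A4) of \citet{VN}, which bounds conditional correlations and variances from above, is not used.

\medskip
\noindent\textbf{Scope:} The original proof charges every error to a wrong answer of some test. It thus takes for granted that each absent edge is either removed or tested against a separator. It also lets the signal-to-noise ratio diverge in each subproblem. Under these two premises we prove the theorem with all four of its sample size terms unchanged. Neither premise follows from the printed assumptions, and neither can be dropped (Proposition~\ref{prop:counter} and Remark~\ref{rem:asym}).

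\subsection{Related Work}

The estimator and the theorem are due to \citet{VN}, and we know of no other proof. Their argument, in Appendices~D and~E of their paper, quotes a concentration inequality attributed to \citet{ATHW}, analyzes the plain PC-Algorithm, and repeats that analysis for each step conditionally on the earlier ones. The use of a union bound over tests, which we keep, goes back at least to \citet{KB}.

There are two standard routes to the concentration inequality. \citet{KB} estimate the exact density of the sample correlation \citep{Hotelling}. Their bound requires correlations bounded away from one and has a prefactor of order $n$. The more elementary route applies sub-exponential tail bounds to two sample variances and a sample covariance, and then a perturbation lemma such as that of \citet{HD}; see \citet{LHL}. \citet{WGTAB} analyze the same threshold test to learn polytrees. Lemma~\ref{lem:test} below takes the place of these concentration arguments.

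Our tools are classical. The projection that removes the conditioning variables is due to \citet{Fisher}. The case $\rho=0$ is a standard bound on spherical caps \citep[see][]{Ball}. The case $\rho\neq0$ is an exponential change of measure in the manner of \citet{Chernoff}; for related bounds on inner products of correlated Gaussian vectors, see \citet{KN} and \citet{Tamir}. The counterexample uses walk-sums \citep{MJW} and an observation of \citet{KFP}: joining two highly connected vertices changes no separation by a small set.

\subsection{Paper Organization}

\begin{itemize}\itemsep0pt
\item Section~\ref{sec:prelim} fixes notation.
\item Section~\ref{sec:pc} describes the PC-Algorithm and bounds the error of one test.
\item Section~\ref{sec:theory} states the theorem and discusses its hypotheses.
\item Section~\ref{sec:summary} concludes. The main proofs follow in the appendices.
\end{itemize}

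\section{Preliminaries}
\label{sec:prelim}

We write $G[A]$ for the subgraph of $G$ induced by $A$, $K_A$ for the complete graph on $A$, and $ne_G(\cdot)$ for the neighbors of a vertex or a set. The graph $G\backslash G'$ is $G$ without the edges of $G'$. A \emph{true edge} is an edge of $G^*$, and any other pair of distinct vertices is a \emph{non-edge}. In a \emph{triple} $(i,j,S)$ we always have $i\ne j$ and $S\subseteq V\backslash\{i,j\}$. The set $S$ is a \emph{separator} for $(i,j)$ if it meets every path from $i$ to $j$ in $G^*$.

Throughout, $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The conditional covariance and correlation are
\[
\Sigma_{i,j|S}=\Sigma_{i,j}-\Sigma_{i,S}\Sigma_{S,S}^{-1}\Sigma_{S,j}\,,\qquad
\rho_{ij|S}=\frac{\Sigma_{i,j|S}}{\sqrt{\Sigma_{i,i|S}\,\Sigma_{j,j|S}}}\,.
\]
Replacing $\Sigma$ by $\widehat\Sigma=\frac1n\sum_{t=1}^n X^{(t)}(X^{(t)})^\top$ defines $\hr_{ij|S}$.

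\section{PC-Algorithm for UGMS}
\label{sec:pc}

The call $\fPC(\kappa,\Xf^n,H,L)$ takes a depth $\kappa$, a working graph $H$, and a subgraph $L$ of candidate edges. In rounds $\ell=0,\ldots,\kappa$ it visits each remaining edge $(i,j)$ of $L$ and tests it against sets $S$ of size $\ell$. If some test declares independence, the edge is deleted from $L$ and from the call's copy of $H$. The call returns what is left of $L$.

\begin{enumerate}
\item \textbf{Search Rule:} The sets tried in round $\ell$ are all the $\ell$-subsets, avoiding $i$ and $j$, of
\begin{enumerate}[({R}1)]\itemsep0pt
\item the smaller of $ne_H(i)$ and $ne_H(j)$, as in \citet{VN}; or
\item each of $ne_H(i)$ and $ne_H(j)$, as in \citet{SG}; or
\item the vertex set of $H$.
\end{enumerate}
Our proof is the same for all three rules.

\item \textbf{Conditional Independence Test:} Given a threshold $\lambda$,
\begin{equation}
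\text{declare independence if and only if } |\hr_{ij|S}|<\lambda\,. \label{eq:test}
\end{equation}
This answer is correct when $\rho_{ij|S}=0$, and the opposite answer is correct otherwise. With $\lambda=\infty$, the test always declares independence.
\end{enumerate}

\begin{lemma}
\label{lem:test}
Let $n\ge|S|+2$ and $0<r\le1$. If $\rho_{ij|S}=0$ or $|\rho_{ij|S}|\ge r$, then the test \eqref{eq:test} with $\lambda=r/3$ errs with probability at most $\exp\left(-(n-|S|-1)\,r^2/18\right)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\section{Theoretical Analysis of Junction Tree based $\fPC$}
\label{sec:theory}

Section~\ref{subsec:ass} lists the assumptions of \citet{VN}, with their labels. Section~\ref{subsec:result} gives the estimator and the theorem.

\subsection{Assumptions}
\label{subsec:ass}

\begin{enumerate}[({A}1)]\itemsep1pt
\item \textbf{Gaussian graphical model:} $X\sim\mathcal N(0,\Sigma)$, and the edges of $G^*$ are the nonzero off-diagonal entries of $\Sigma^{-1}$. In particular, $\rho_{ij|S}=0$ for every separator $S$.
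\item \textbf{Faithfulness:} $\rho_{ij|S}=0$ only if $S$ is a separator for $(i,j)$.
\item \textbf{Separator size:} Every non-edge has a separator with at most $\eta$ vertices.
\item \textbf{Boundedness:} Over $|S|\le\eta$, the $|\rho_{ij|S}|$ stay away from $1$ and the $\Sigma_{i,i|S}$ are bounded.
\item \textbf{High-dimensionality:} The model may change with $n$, and $p\to\infty$.
\item \textbf{Structure of $G^*$:} $V$ is partitioned into $V_1$, $V_2$ and $T$, no true edge joins $V_1$ to $V_2$, and $1\le|T|<\eta$.\footnote{The original bound contains $\log p_T$, which is defined only if $T\neq\emptyset$.}
\end{enumerate}

\subsection{Theoretical Result and Analysis}
\label{subsec:result}

Let $\eta_T=|T|$. The estimator of \citet{VN} is the following.
\begin{enumerate}[Step 1.]\itemsep1pt
\item Screen all pairs: $H=\fPC(\eta_T,\Xf^n,K_V,K_V)$.
\item For $k=1,2$, let $\hG_{V_k}=\fPC\left(\eta,\Xf^n,H[V_k\cup T]\cup K_T,\,H[V_k\cup T]\backslash K_T\right)$.
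\item Let $\hG_T=\fPC\big(\eta,\Xf^n,H[T\cup ne_{\hG_{V_1}\cup\hG_{V_2}}(T)],\,H[T]\big)$.
\item Output $\hG=\hG_{V_1}\cup\hG_{V_2}\cup\hG_T$.
\end{enumerate}
Define four nonrandom lists of triples, each with a vertex count and a depth ($k=1,2$):
\begin{align*}
B_0&: \ |S|\le\eta_T, & p_0&=p, & \kappa_0&=\eta_T,\\
B_k&: \ i\in V_k,\ \{j\}\cup S\subseteq V_k\cup T,\ |S|\le\eta, & p_k&=|V_k\cup T|, & \kappa_k&=\eta,\\
B_T&: \ i,j\in T,\ S\subseteq T\cup ne_{G^*}(T),\ \eta_T<|S|\le\eta, & p_T&=|T\cup ne_{G^*}(T)|, & \kappa_T&=\eta.
\end{align*}
Let $\rho_0$ be the smallest nonzero $|\rho_{ij|S}|$ over $B_0$. For $a\in\{1,2,T\}$, let $\rho_a$ be the smallest $|\rho_{ij|S}|$ over the triples of $B_a$ in which $(i,j)$ is a true edge. An empty minimum is $\infty$. These are the parameters of \citet{VN}, and they are positive by (A2).

We use the threshold $\rho_0/3$ in Step~1 and $\rho_k/3$ in Step~2. In Step~3 we use $\rho_T/3$ if $|S|>\eta_T$, and keep $\rho_0/3$ otherwise.

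The purpose of (A3) in the original paper is to ensure that depth $\eta$ suffices. To make this precise, let $\cM$ be the event of a \emph{miss}: some call in Step~2 or~3 returns a non-edge that was never tested against a separator, although no true edge has been deleted so far. The original proof uses (A3) in the following sense.
\begin{itemize}
\item[(A3$'$)] \textbf{Depth $\eta$ suffices:} $P(\cM)=0$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Assume (A1), (A2) and (A6), and suppose that
\begin{equation}
n\ge100\max\left\{\rho_0^{-2}\eta_T\log p,\ \rho_1^{-2}\eta\log p_1,\ \rho_2^{-2}\eta\log p_2,\ \rho_T^{-2}\eta\log p_T\right\}. \label{eq:n}
\end{equation}
Then
\begin{equation}
P(\cM)\le P(\hG\ne G^*)\le P(\cM)+\delta_n\,,\qquad
\delta_n=\sum_{a\in\{0,1,2,T\}}e^{-n\rho_a^2/50}\,. \label{eq:main}
\end{equation}
In particular, under (A3$'$) we have $P(\hG\neq G^*)\le\delta_n$, which tends to $0$ if each $n\rho_a^2\to\infty$.
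\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The rest of this section discusses the hypotheses and is not needed for the proof. By \eqref{eq:main}, when $\delta_n\to0$ the estimator is consistent if and only if $P(\cM)\to0$. The next result gives conditions on the graph that rule out a miss. Put $F_k=G^*[V_k\cup T]\cup K_T$ and $F_T=G^*[T\cup ne_{G^*}(T)]$. Assign the pair $(i,j)$ to $F_k$ if $i\in V_k$ and $j\in V_k\cup T$, and to $F_T$ if $i,j\in T$.

\begin{proposition}
\label{prop:reach}
Suppose that for each non-edge $(i,j)$ assigned to some $F_a$ there is an $\ell\le\eta$ such that a separator of size $\ell$ can be found in each of $ne_{F_a}(i)$ and $ne_{F_a}(j)$ under (R1), in one of them under (R2), or among the vertices of $F_a$ under (R3). Then (A3$'$) holds.
\end{proposition}
\begin{proof}
While no true edge has been deleted, the working graph of the call contains $F_a$. A non-edge that survives round $\ell$ has therefore been tested against a separator.
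\end{proof}

For example, under (R2) or (R3) it is enough that $\eta$ be at least the maximum degree, since $ne_{F_a}(i)=ne_{G^*}(i)$ is a separator. The literal (A3) is not enough, because the small separator may lie outside the subproblem.

\begin{proposition}
\label{prop:counter}
There are two sequences of models that satisfy (A1)--(A6) with $p=n$, $\eta=7$, the same sets $V_1,V_2,T$, and the same values $p_a,\rho_a$, such that the $\rho_a$ are bounded away from $0$ and:
\begin{enumerate}[(i)]\itemsep0pt
\item along each sequence, $P(\hG=G^*)\to0$ for every choice of one threshold per call;
\item no estimator is consistent along both sequences, even if it is given these sets and values.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}[Asymptotic Form]
\label{rem:asym}
The original statement writes \eqref{eq:n} as $n=\Omega(\max\{\cdots\})$. Its proof requires the ratio of the two sides to diverge, which gives both \eqref{eq:n} and $n\rho_a^2\to\infty$. We need less: \eqref{eq:n} implies $\delta_n\le\sum_a p_a^{-2\kappa_a}$, so the constant $100$ suffices when every $p_a\to\infty$. When some $p_a$ is bounded, the condition $n\rho_a^2\to\infty$ cannot be omitted; see the end of Appendix~\ref{app:counter}.
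\end{remark}

\begin{remark}[One Threshold in Step 3]
Suppose that $\rho_T<\infty$ and that Proposition~\ref{prop:reach} applies. Step~3 may then use the single threshold $\rho_b/3$, where $\rho_b=\min\{\rho_0,\rho_T\}$. Lowering a threshold deletes no further true edge. For the non-edges in $T$, it is enough that the separators named in Proposition~\ref{prop:reach} be accepted. There are at most $|T|^2\le p_b^2$ of them, so the calculation \eqref{eq:union} applies and the error is at most $2\delta_n$.
\end{remark}

\begin{remark}[Unknown Decomposition]
On the event $\cE$ of Appendix~\ref{app:main}, every test in Step~1 is correct. For a fixed visiting order and tie-breaking rule, $H$ then equals a nonrandom graph $H^*\supseteq G^*$. The sets $V_1,V_2,T$ may therefore be computed from $H$ by any fixed rule that, on $H^*$, returns a partition as in (A6) with $|T|$ equal to the screening depth. The upper bound in \eqref{eq:main} holds with the parameters of that partition.
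\end{remark}

\section{Summary and Future Work}
\label{sec:summary}

The sample complexity of the junction tree based PC-Algorithm follows from two Gaussian integrals and a union bound. Up to an exponentially small probability, the algorithm fails only when its search misses a separator. It would be useful to characterize the graphs on which rule (R1) never misses, and to treat the version of the framework that recomputes the junction tree after each stage.

\appendix

\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}

Write $\rho=\rho_{ij|S}$, $\hr=\hr_{ij|S}$ and $m=n-|S|$. Let $Y_A$ be the $n\times|A|$ matrix of observations of $X_A$. Condition on $Y_S$, which has full column rank almost surely. Let the $m$ columns of $U$ be an orthonormal basis for the orthogonal complement of its column space, and put $x=U^\top Y_i$ and $y=U^\top Y_j$. Since $UU^\top=I-Y_S(Y_S^\top Y_S)^{-1}Y_S^\top$,
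\[
\hr=\frac{\langle x,y\rangle}{\|x\|\,\|y\|}\,.
\]
By Gaussian regression, $[Y_i\;Y_j]=Y_S\beta+N$, where $N$ is independent of $Y_S$ and its rows are i.i.d.\ centered Gaussian pairs with correlation $\rho$. As $U^\top Y_S=0$ and $U^\top U=I$, the $m$ rows of $[x\;y]=U^\top N$ are i.i.d.\ with that same law. Rescaling $x$ and $y$ does not change $\hr$, so we may take both variances to be $1/(1-\rho^2)$. The density of $(x,y)$ is then
\[
(2\pi)^{-m}(1-\rho^2)^{m/2}\exp\left(-\tfrac12\left(\|x\|^2+\|y\|^2\right)+\rho\langle x,y\rangle\right).
\]

\smallskip
\noindent\textbf{Case 1: $|\rho|\ge r$.} An error means $|\hr|<r/3$, in which case
\[
\rho\langle x,y\rangle\le\frac{\rho^2}{3}\,\|x\|\,\|y\|\le\frac{\rho^2}{3}\cdot\frac{\|x\|^2+\|y\|^2}{2}\,.
\]
Put $q=1-\rho^2/3$, so that $1-\rho^2\le q^3$ by Bernoulli's inequality. Insert both bounds in the density and integrate over all of $\mathbb R^{2m}$:
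\[
P(\text{error})\le q^{3m/2}\int(2\pi)^{-m}e^{-q(\|x\|^2+\|y\|^2)/2}\,dx\,dy=q^{m/2}\le e^{-mr^2/6}\,.
\]

\smallskip
\noindent\textbf{Case 2: $\rho=0$.} Now $x$ and $y$ are independent standard Gaussian vectors. Condition on $y$ and rotate it onto the first axis, so that $\hr=x_1/\|x\|$. An error means $|\hr|\ge\lambda$, that is, $x_1^2\ge c\,(x_2^2+\cdots+x_m^2)$ with $c=\lambda^2/(1-\lambda^2)$. The Gaussian tail bound $P(|x_1|\ge z)\le e^{-z^2/2}$ gives
\[
P(\text{error})\le\mathbb E\,e^{-c(x_2^2+\cdots+x_m^2)/2}=(1+c)^{-(m-1)/2}=(1-\lambda^2)^{(m-1)/2}\le e^{-(m-1)r^2/18}\,.
\]
Neither bound depends on $Y_S$, and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\cE$ be the event that, for each $a\in\{0,1,2,T\}$, the test with threshold $\rho_a/3$ is correct on every triple of $B_a$ for which $\rho_{ij|S}=0$ or $|\rho_{ij|S}|\ge\rho_a$.

\medskip
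\noindent\textbf{The probability of $\cE$.} A list with $\rho_a=\infty$ contributes no error. For any other list, $\rho_a\le1$, $p_a\ge2$ and $\kappa_a\ge1$, so \eqref{eq:n} gives $n\ge 100\kappa_a\log2\ge10(\kappa_a+1)$. Hence $n-|S|-1\ge0.9n$, and by Lemma~\ref{lem:test} each test errs with probability at most $e^{-n\rho_a^2/20}$. Also $|B_a|\le p_a^{\kappa_a+2}\le p_a^{3\kappa_a}\le e^{3n\rho_a^2/100}$ by \eqref{eq:n}. Some test on this list therefore errs with probability at most
\begin{equation}
e^{3n\rho_a^2/100}\,e^{-n\rho_a^2/20}=e^{-n\rho_a^2/50}\,. \label{eq:union}
\end{equation}
Thus $P(\cE^c)\le\delta_n$.

\medskip
\noindent\textbf{The output on $\cE$.} Suppose that $\cE$ holds and there is no miss. Steps~1 and~2 test only triples of $B_0$, $B_1$ and $B_2$, each with the threshold of its list. By (A2) and the definition of the $\rho_a$, they delete no true edge. By (A1), they delete every non-edge that they test against a separator. As there is no miss,
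\[
\hG_{V_k}=G^*[V_k\cup T]\backslash K_T\,,\qquad k=1,2.
\]
Step~3 consequently runs on the vertices $T\cup ne_{G^*}(T)$. It tests only triples of $B_0$ and $B_T$, again with the matching thresholds, and the same argument gives $\hG_T=G^*[T]$. By (A6), $\hG=G^*$. This proves the upper bound in \eqref{eq:main}. The lower bound holds because a miss leaves a non-edge in $\hG$. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

We use the Bretagnolle--Huber inequality \citep[Section~2.4]{Tsybakov}: for probability measures $P,Q$ and any event $A$,
\begin{equation}
P(A)+Q(A^c)\ge\tfrac12\exp\left(-\mathrm{KL}(P\,\|\,Q)\right). \label{eq:bh}
\end{equation}

\noindent\textbf{The models.} Consider the graph with vertices $i,c_1,\ldots,c_6\in V_1$, \ $j,t,t'\in T$, \ $s\in V_2$, and edges
\[
ic_h,\ c_hj\quad(h=1,\ldots,6),\qquad it,\ it',\ tt',\ ts,\ t's,\ sj\,.
\]
A set separates $i$ from $j$ exactly when it contains every $c_h$, and also either $s$ or both $t$ and $t'$. For $n\ge24$, let $G^0$ consist of two disjoint copies of this graph, a further isolated edge $(u,v)$ in $V_1$, and $n-24$ isolated vertices divided between $V_1$ and $V_2$. Thus $|T|=6$. Call a set $S$ \emph{available} if $|S|\le6$, or if $|S|=7$ and $S\subseteq V_1\cup T$. The pair $(i,j)$ of either copy is tested only against available sets, and none of these separates it.

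Let $P^0$ have inverse covariance $I-W$, where $W$ equals $1/10$ on the edges of the two copies, $\theta\in(0,1/4)$ on $(u,v)$, and $0$ elsewhere. For $k=1,2$, obtain $P^k$ and its graph $G^k$ by adding the edge $(i,j)$ to copy $k$, with weight $1/n$. In each model $W$ is nonnegative with row sums below $0.9$. The conditional covariance given $X_S$ is $\sum_{h\ge0}(W_{V\backslash S,V\backslash S})^h$, so an entry is positive exactly when a path avoiding $S$ joins the two vertices. This gives (A1) and (A2).

A nonzero conditional correlation depends only on the component containing the pair, and on the part of $S$ in that component. Hence the minimum $\mu$ of $\rho_{ij|S}$ over available sets under $P^0$ is positive and depends on neither $n$ nor $\theta$. We set $\theta=\mu/4$.

\medskip
\noindent\textbf{The remaining assumptions.} Within a component, every non-edge other than $(i,j)$ has an endpoint of degree at most $3$. When $(i,j)$ is a non-edge, $\{c_1,\ldots,c_6,s\}$ separates it. So (A3), (A5) and (A6) hold with $\eta=7$.

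Every triple that enters the definition of some $\rho_a$ under $P^1$ has nonzero conditional correlation under $P^0$ as well. For $a\ne0$, its pair is an edge of $G^0$, or it is $(i,j)$ with an available set. For $a=0$, no set of at most six vertices separates $i$ from $j$ in $G^0$, so the new edge changes no separation by such a set. The nonzero conditional correlations under $P^1$ are given by finitely many continuous functions of the weight $1/n$, and they converge to their values under $P^0$. Therefore the $\rho_a$ are bounded away from $0$, and (A4) holds. Exchanging the two copies maps $P^1$ to $P^2$ and preserves $V_1$, $V_2$ and $T$, so the two models have the same parameters.

\medskip
\noindent\textbf{Part (i).} By symmetry, consider $P^1$, and let $(i,j)$ be the non-edge in copy~2. Apply Lemma~\ref{lem:test} with $r=\mu$ to the at most $n^7$ available sets. With probability tending to one, $|\hr_{ij|S}|\ge\mu/3$ for all of them. Since $\rho_{uv|\emptyset}=\mu/4$, the law of large numbers gives $|\hr_{uv|\emptyset}|<\mu/3$ with probability tending to one. On these events, a call that deletes $(i,j)$ has a threshold above $\mu/3$, so the true edge $(u,v)$ does not survive that call. Hence $\hG\ne G^1$.

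\medskip
\noindent\textbf{Part (ii).} The inverse covariances of $P^1$ and $P^2$ have eigenvalues in $[0.1,1.9]$ and differ by $1/n$ in four entries. The divergence between the laws of $n$ samples is thus $O(n\cdot n^{-2})$. By \eqref{eq:bh}, the two error probabilities of any estimator sum to at least $1/2-o(1)$. \qed

\medskip
\noindent\textbf{The example for Remark~\ref{rem:asym}.} Let $|T|=1$ and $\eta=2$. Let $V_1$ be a four-cycle with weights $1/10$ and one chord of weight $\gamma/\sqrt n$, and let the other $p-4$ vertices be isolated, with $p=n$. As above, (A1)--(A6) hold for large $n$, and Proposition~\ref{prop:reach} gives (A3$'$). No single vertex disconnects the cycle, so $\rho_0$ is bounded away from $0$. Further, $\rho_1=\gamma/\sqrt n$, $p_1=5$ and $\rho_2=\rho_T=\infty$. For a large enough constant $\gamma$, condition \eqref{eq:n} therefore holds for large $n$, even with $100$ replaced by any given constant. Yet the two positions of the chord give $n$-sample laws with bounded divergence. By \eqref{eq:bh}, no estimator is consistent for both.

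\begin{thebibliography}{99}\itemsep0pt

\bibitem[Anandkumar et~al.(2012)]{ATHW}
A.~Anandkumar, V.~Y.~F. Tan, F.~Huang, and A.~S. Willsky. High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion. \emph{Journal of Machine Learning Research}, 13:2293--2337, 2012.

\bibitem[Ball(1997)]{Ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.

\bibitem[Chernoff(1952)]{Chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Fisher(1924)]{Fisher}
R.~A. Fisher. The distribution of the partial correlation coefficient. \emph{Metron}, 3:329--332, 1924.

\bibitem[Harris and Drton(2013)]{HD}
N.~Harris and M.~Drton. PC algorithm for nonparanormal graphical models. \emph{Journal of Machine Learning Research}, 14:3365--3383, 2013.

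\bibitem[Hotelling(1953)]{Hotelling}
H.~Hotelling. New light on the correlation coefficient and its transforms. \emph{Journal of the Royal Statistical Society, Series B}, 15:193--232, 1953.

\bibitem[K and Nazer(2022)]{KN}
Zeynep K and B.~Nazer. Detecting correlated Gaussian databases. arXiv:2206.12011, 2022.

\bibitem[Kalisch and B\"uhlmann(2007)]{KB}
M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{Journal of Machine Learning Research}, 8:613--636, 2007.

\bibitem[Korhonen et~al.(2024)]{KFP}
T.~Korhonen, F.~V. Fomin, and P.~Parviainen. Structural perspective on constraint-based learning of Markov networks. In \emph{AISTATS}, 2024. arXiv:2403.08562.

\bibitem[Lou et~al.(2021)]{LHL}
X.~Lou, Y.~Hu, and X.~Li. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.

\bibitem[Malioutov et~al.(2006)]{MJW}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \emph{Journal of Machine Learning Research}, 7:2031--2064, 2006.

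\bibitem[Spirtes and Glymour(1991)]{SG}
P.~Spirtes and C.~Glymour. An algorithm for fast recovery of sparse causal graphs. \emph{Social Science Computer Review}, 9:62--72, 1991.

\bibitem[Tamir(2022)]{Tamir}
R.~Tamir. On correlation detection and alignment recovery of Gaussian databases. arXiv:2211.01069, 2022.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vats and Nowak(2014)]{VN}
D.~Vats and R.~D. Nowak. A junction tree framework for undirected graphical model selection. \emph{Journal of Machine Learning Research}, 15:147--191, 2014. arXiv:1304.4910.

\bibitem[Wang et~al.(2024)]{WGTAB}
Y.~Wang, M.~Gao, W.~M. Tai, B.~Aragam, and A.~Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.

\end{thebibliography}

\end{document}
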